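# Point Process Estimation at the Optimal Rate with Lazy Mirror Prox Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**
Fitting a point process with a linear intensity by penalized maximum likelihood is a convex problem whose objective has no Lipschitz gradient. He, Harchaoui, Wang and Song solved it with a Mirror Prox algorithm whose error is $\mathcal O(1/T)$ after $T$ products with the data matrix or its transpose. We show that the optimal rate is $1/T^3$, up to logarithmic factors. The upper bound holds for every convex penalty, separable or not, and its constant is the observed Fisher information at the optimum. The algorithm uses the same operations as Mirror Prox with the entropy setup, and it also lowers the number of proximal steps from order $\epsilon^{-1}$ to order $\epsilon^{-1/2}$. The lower bound holds for all randomized algorithms, even without a penalty.

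**Keywords** Mirror Prox · Point process · Saddle point problem · Matrix–vector complexity

Many models of event data, including Poisson models in imaging and Hawkes models of networks, have an intensity that is linear in a nonnegative parameter. Their penalized maximum likelihood estimator solves

$$\min_{x\in\mathbb R^n_+} f(x):=s^Tx-\sum\nolimits_{i=1}^m c_i\log(a_i^Tx)+h(x).\tag{1}$$

Here $c_i>0$, the vectors $a_i\ge0$ are the rows of a matrix $A$, and $h$ is a closed convex penalty that may encode constraints. In large problems the data are accessed through *products* $x\mapsto Ax$ and $y\mapsto A^Ty$. A product is a pass over the events, or a forward or back projection in tomography. This paper determines how many products are needed to solve (1).

**Related Work** He, Harchaoui, Wang and Song [1] applied Composite Mirror Prox [2,3] to a saddle point form of (1). Their Theorem 2 bounds the error after $T$ iterations by $\sqrt{\Theta[X_0]\Theta[Y_0]}\,\|A\|_{x\to2}/T$, where $\Theta[X_0]$ and $\Theta[Y_0]$ measure the sizes of primal and dual prior sets. Methods based on relative smoothness [4,5] also have rate $1/T$, as does the EM algorithm for the unpenalized problem; see [6]. Accelerated Bregman methods [7] need additional conditions, and smoothness relative to the entropy does not by itself permit acceleration [8]. If upper bounds on the dual solution are supplied, primal–dual methods [9] reach $1/T^2$, with a constant given by the largest curvature that these bounds allow.

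The closest work in technique is that of Karmarkar, O'Carroll and Sidford [10,11]. They solve bilinear games between a simplex and a Euclidean ball with $\tilde{\mathcal O}(\epsilon^{-2/3})$ products, matching the deterministic lower bound of Kornowski and Shamir [12]. We borrow two ideas from them: a low-rank model of the matrix whose errors are charged to a Frobenius norm, and regularization toward past iterates at dyadic time scales. The exponent $2/3$ in Theorem 1 below is theirs in the absence of composite terms. The exponent $1/3$ is known for quadratics whose Hessian has bounded trace [13]. These results do not cover (1), whose curvature is unbounded and whose correct row scaling depends on the unknown solution.

**Main Contributions** Let $x_*$ solve (1), let $\|x_*\|_1\le R$, and let

$$\mathcal I\ \ge\ R^2\max_j\sum\nolimits_{i=1}^m\frac{c_i\,a_{ij}^2}{(a_i^Tx_*)^2}.\tag{2}$$

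The sum is a diagonal entry of the observed Fisher information at $x_*$. We give an algorithm whose output after $T$ products satisfies

$$f(x_T)-f(x_*)\le\tilde{\mathcal O}(\mathcal I/T^3)$$

for every convex $h$ (Theorem 2). We prove that no randomized algorithm improves on this by more than logarithmic factors (Theorem 3). The upper bound has two components. The first is an explicit variant of Composite Mirror Prox that performs $N$ steps with about $N^{2/3}$ products. The second learns upper bounds on the dual variables while keeping the curvature close to its value at the optimum.

## 1 Point Process Likelihood Models

This section states our assumptions and introduces the saddle point problems on which the algorithm works.

### 1.1 Problem Statement

Write $C=\sum_ic_i$, $f_*=f(x_*)$ and $X=\{x\ge0:\|x\|_1\le R\}$. Let $H(x)=s^Tx+h(x)$ on $X$ and $H=+\infty$ elsewhere. We delete any coordinate that vanishes on all of $\operatorname{dom}H$, so that $\operatorname{dom}H$ contains a strictly positive point. All costs refer to exact real arithmetic.

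**Assumption 1** *For every $\xi$ and $\gamma>0$, we can minimize $\langle\xi,x\rangle+\gamma h(x)+\sum_jx_j\log x_j$ over $X$. We call this a proximal step.*

**Assumption 2** *We are given $R$ and $\mathcal I$ as in (2), an accuracy $\epsilon\in(0,C]$, a point $x^\circ\in X$ with $f(x^\circ)<\infty$, and a number*

$$B\ge\max\Big\{10,\ m,\ n,\ \frac{\mathcal I}{\epsilon},\ \frac{C}{\min_ic_i},\ \frac{f(x^\circ)-f_*}{C},\ \max_i\frac{a_i^Tx_*}{a_i^Tx^\circ}\Big\}.$$

Such parameters exist whenever (1) has a solution, and Sect. 4 gives explicit values. The number $B$ enters only through logarithms: $\tilde{\mathcal O}$ hides a fixed power of $\log B$.

Dividing $f$ by $C$ and rescaling $x$ leaves $\mathcal I/\epsilon$ unchanged. **In the algorithms and their analysis we therefore take $C=R=1$.** For a set $S$ of rows, let $c(S)=\sum_{i\in S}c_i$. Define

$$y_i^*=\frac{c_i}{a_i^Tx_*},\qquad \mathcal I_j(y)=\sum\nolimits_i\frac{y_i^2a_{ij}^2}{c_i}.$$

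Then (2) says $\mathcal I_j(y^*)\le\mathcal I$ for all $j$. Minkowski's inequality gives $1\le\sum_jx_{*,j}\,\mathcal I_j(y^*)^{1/2}$, so $\mathcal I\ge1$.

### 1.2 Capped Saddle Point Formulation

For a vector of *caps* $d\in\mathbb R^m_{++}$, set

$$f_d(x)=H(x)+\max_{0<y\le d}\sum\nolimits_i\big[c_i\log(y_i/c_i)+c_i-y_i\,a_i^Tx\big].\tag{3}$$

Without caps this is the formulation of [1]. The maximum is attained at $y_i=\min\{d_i,c_i/a_i^Tx\}$. With $\varphi(t)=t-1-\log t$, it follows that for $x\in X$,

$$f(x)=f_d(x)+\sum_{i:\ d_ia_i^Tx<c_i}c_i\,\varphi(d_i\,a_i^Tx/c_i).\tag{4}$$

Substitute $w_i=\sqrt{c_i}\,y_i/d_i$. Up to an additive constant, $f_d(x)=\max_w\{H(x)-w^TMx-p(w)\}$, where

$$M=\operatorname{diag}(d_i/\sqrt{c_i})\,A,\qquad p(w)=-\sum\nolimits_ic_i\log w_i\quad\text{on }\prod\nolimits_i(0,\sqrt{c_i}\,].\tag{5}$$

The function $p$ is 1-strongly convex, and its domain has diameter at most 1. Its Euclidean proximal map is obtained by solving a quadratic equation in each coordinate and clipping. Moreover, $\|M\|_{1\to2}^2=\max_j\mathcal I_j(d)$. Thus the caps must be large enough for $f_d$ to approximate $f$, and small enough to keep every $\mathcal I_j(d)$ near $\mathcal I$.

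## 2 Composite Saddle Point Problems

We first study the problem

$$\min_{x\in X}\max_{w\in\mathbb R^m}\ \psi(x,w):=H(x)-w^TMx-p(w)\tag{6}$$

in the following setting:

- $X=\{x\ge0:\|x\|_1\le1\}$, and $H$ is as in Sect. 1.1;
- $p$ is closed and convex, with a proximal map computable in $\mathcal O(m)$ operations;
- $M$ is any matrix with $\|M\|_{1\to2}\le\mathcal L$, and (6) has a saddle point $z^\sharp=(x^\sharp,w^\sharp)$.

For $z=(x,w)\in Z:=X\times\mathbb R^m$, let $\Pi(z)=H(x)+p(w)$ and $\|z\|^2=\|x\|_1^2+\|w\|_2^2$. Let $V$ be the Bregman divergence of $\omega(z)=\sum_jx_j\log x_j+\frac12\|w\|_2^2$, and put

$$\operatorname{dist}(z,z')^2=\sum\nolimits_j\big(\sqrt{x_j}-\sqrt{x_j'}\big)^2+\tfrac12\|w-w'\|_2^2 .$$

The standard comparisons between relative entropy, Hellinger distance and the $\ell_1$ norm give, on $Z$,

$$V(z,z')\ge\tfrac12\|z-z'\|^2,\qquad V(z,z')\ge\operatorname{dist}(z,z')^2,\qquad\|z-z'\|\le2\operatorname{dist}(z,z').\tag{7}$$

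For a matrix $G$, define the skew-symmetric operator $F_Gz=(-G^Tw,Gx)$. It satisfies $|\langle F_Gz,z'\rangle|\le\|G\|_{1\to2}\|z\|\|z'\|$. For a stepsize $\gamma$, let

$$\operatorname{Prox}_\zeta(\xi)=\operatorname{argmin}_{z\in Z}\{\langle\xi,z\rangle+\gamma\Pi(z)+V(z,\zeta)\}.$$

### 2.1 Lazy Mirror Prox Algorithm

Algorithm 1 works in blocks. Inside a block it computes no products, as in sliding methods [14]. It uses instead a model of $M$ assembled from earlier products. When the block ends, the accumulated error of the model is computed and fed back in one corrective step.

---

**Algorithm 1** Lazy Mirror Prox

**Input:** $N\ge1$, $\mathcal L$, $w^0$.

Set $\kappa=\lceil\log_2N\rceil+2$, $\gamma=1/(480\kappa\mathcal L)$, and $\beta_k=2^{-k}/\sum_{l=0}^{\kappa-1}2^{-l}$ for $0\le k<\kappa$. Set $z^t=\hat z^t=\bar z_1=(\mathbf 1/n,w^0)$ for all $t\le0$, and $U_1=\operatorname{span}\{w^0\}$.

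Starting from $t=0$, each step of either kind increases $t$ by one and uses the center $\zeta^t$ defined by

$$\nabla\omega(\zeta^t)=\sum\nolimits_{k=0}^{\kappa-1}\beta_k\nabla\omega(z^{t-2^k}).$$

**For** $b=1,2,\dots$, until $N$ ordinary steps have been made:

1. Let $P_b$ be the orthogonal projector onto $U_b$, and let $\tilde F_b(z)=F_M\bar z_b+F_{P_bM}(z-\bar z_b)$.
2. Make *ordinary steps*
$$\hat z^t=\operatorname{Prox}_{\zeta^t}(\gamma\tilde F_b(\zeta^t)),\qquad z^t=\operatorname{Prox}_{\zeta^t}(\gamma\tilde F_b(\hat z^t)).$$
 Stop as soon as their index set $\mathcal T_b$ satisfies $\sum_{t\in\mathcal T_b}\operatorname{dist}(\hat z^t,\bar z_b)\ge1$, or the total number of ordinary steps reaches $N$.
3. Compute $\Delta_b=\sum_{t\in\mathcal T_b}(\hat z^t-\bar z_b)$ and $\xi_b=\gamma F_{(I-P_b)M}\Delta_b$.
4. Make one *corrective step*
$$\bar z_{b+1}=\hat z^t=z^t=\operatorname{argmin}_{z\in Z}\{\langle\xi_b,z\rangle+V(z,\zeta^t)\}.$$
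5. Let $U_{b+1}$ be the span of $U_b$ and the $w$-parts of $\Delta_b$ and $\bar z_{b+1}$.

**Output:** the average $(x_N,w_N)$ of $\hat z^t$ over the ordinary steps.

---

The $x$-part of $\zeta^t$ is a weighted geometric mean, so it lies in $X$. All $x$-parts are strictly positive, because the entropy has infinite slope at zero.

A block needs four products: two for $F_M\bar z_b$ and two for $F_M\Delta_b$. These products reveal $M^T$ on a spanning set of $U_b$, so $P_bM$ is available in factored form at no further cost in products.

**Theorem 1** *For all $z=(x,w)\in\operatorname{dom}\Pi$, the output of Algorithm 1 satisfies*

$$\psi(x_N,w)-\psi(x,w_N)\le\frac{480\,\kappa^2\mathcal L\,(V(z,z^0)+1)}{N}.\tag{8}$$

*The algorithm makes $2N$ proximal steps and at most*

$$T=4+15\big(\kappa^2(V(z^\sharp,z^0)+1)\big)^{1/3}N^{2/3}$$

*products with $M$ or $M^T$. It uses $\mathcal O((m+n)N(T+\kappa))$ other operations.*

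The proof is in Appendix A. Its main point is that averaging over dyadic lags keeps the quadratic variation of the trajectory logarithmic, along every partition of time.

### 2.2 Restarted Algorithm for Strongly Concave Problems

The usual restarting argument now exploits the strong convexity of $p$.

**Proposition 1** *Suppose that $p$ is 1-strongly convex with a domain of diameter at most 1, and that $0<\tau\le1\le\mathcal L$. Then $\max_w\psi(\cdot,w)$ can be minimized to accuracy $\tau$ with $(\mathcal L^2/\tau)^{1/3}$ products, $(\mathcal L^2/\tau)^{1/2}$ proximal steps and $(m+n)(\mathcal L^2/\tau)^{5/6}$ other operations, up to factors polynomial in $\log(2n\mathcal L/\tau)$.*

*Proof* Suppose $\|w^0-w^\sharp\|_2\le r$. Run Algorithm 1 in the variable $w/r$, so that the matrix is $rM$. Take the least $N$ for which

$$\theta:=\frac{480\kappa^2r\mathcal L}{N}\le\frac{r^2}{16(3+\log n)} .$$

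Let $w^+$ maximize $\psi(x_N,\cdot)$, and let $g=\psi(x_N,w^+)-\psi(z^\sharp)$ be the error of $x_N$. By strong concavity,

$$\tfrac12\|w^+-w^\sharp\|_2^2\le\psi(x_N,w^+)-\psi(x_N,w^\sharp)\le g .$$

Hence $\|w^+-w^0\|_2^2\le4g+2r^2$. The $x$-part of $V(\cdot,z^0)$ is at most $1+\log n$ on $X$. So (8) at $(x^\sharp,w^+)$ gives $g\le\theta(3+\log n+2g/r^2)$, and therefore $g\le r^2/8$. Likewise, (8) at $z^\sharp$ gives

$$\tfrac12\|w_N-w^\sharp\|_2^2\le\psi(x_N,w^\sharp)-\psi(x^\sharp,w_N)\le r^2/16 .$$

We may thus restart from $w_N$ with $r/2$ in place of $r$. Begin with $r=1$ and any $w^0\in\operatorname{dom}p$, and stop after the first run with $r^2\le8\tau$. In every run $V(z^\sharp,z^0)\le2+\log n$, and $N$ is at most $\mathcal L/\sqrt\tau$ times logarithmic factors. Theorem 1 gives the costs. □

## 3 Lazy Mirror Prox Algorithms for Point Process Models

By (5), Proposition 1 applies to $f_d$ whenever $\mathcal L^2\ge\max\{1,\max_j\mathcal I_j(d)\}$. We write $\operatorname{Solve}(d,\mathcal L,\tau)$ for its output. It remains to choose the caps.

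### 3.1 The Algorithm with Adaptive Caps

We start with caps below $y^*$ and raise those that are nearly active, in the spirit of Clarkson's reweighting [15]. A few caps may be raised far above $y^*$, and these rows could dominate $\mathcal I_j(d)$. Algorithm 2 trims them. It is a relative of the filters used in robust statistics [16].

An *estimate* of a number $a\ge0$ means a number in $[a,2a]$. Minima, maxima and quotients of vectors are taken coordinatewise, with $c_i/0=\infty$.

---

**Algorithm 2** $\operatorname{Trim}(y,\lambda)$

Set $\tilde y=y$ and $\mathcal J=\{1,\dots,n\}$. **While** $\mathcal J\ne\emptyset$:

1. For each $i$, let $q_i^2$ be an estimate of $\frac{\lambda}{|\mathcal J|}\sum_{j\in\mathcal J}a_{ij}^2$. Replace $\tilde y$ by $\min\{\tilde y,c/q\}$.
2. Estimate $\mathcal I_j(\tilde y)$ for $j\in\mathcal J$. Remove from $\mathcal J$ the $\lceil|\mathcal J|/2\rceil$ indices with the smallest estimates.

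**Output:** $\tilde y$.

---

The estimates need only products. If $g$ is a standard Gaussian vector supported on $\mathcal J$, then $(Ag)_i$ is a centered Gaussian with variance $\sum_{j\in\mathcal J}a_{ij}^2$. If $g$ is standard Gaussian in $\mathbb R^m$, then $(A^T\operatorname{diag}(\tilde y_i/\sqrt{c_i})g)_j$ has variance $\mathcal I_j(\tilde y)$. By the chi-square tail bound, $3/2$ times the mean of $\ell$ independent squares is an estimate of the variance, except with probability $2e^{-\Omega(\ell)}$. We take $\ell$ to be a sufficiently large constant multiple of $\log B$.

---

**Algorithm 3** Lazy Mirror Prox for Point Process Models

Set $\Lambda=1+2\log B$ and

$$\delta_k=\Lambda\Big(1-\frac1{8\Lambda}\Big)^{k-1},\qquad\tau_k=\frac{\delta_k}{6\Lambda},\qquad\mathcal L_k^2=1408\,k\Lambda^2\mathcal I.$$

Let $K$ be the first index with $\delta_K\le\epsilon/(100\Lambda)$, and set $d^1=c/(A\mathbf 1)$.

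**For** $k=1,\dots,K-1$:

1. $x^k=\operatorname{Solve}(d^k,\mathcal L_k,\tau_k)$ and $y^k=\min\{d^k,c/(Ax^k)\}$.
2. $\tilde y^k=\operatorname{Trim}(y^k,\tau_k/(2\Lambda\mathcal I))$.
3. $d^{k+1}=\max\{d^k,2\tilde y^k\}$.

**Output:** $\hat x=(1-\theta)\operatorname{Solve}(4d^K,4\mathcal L_K,\delta_K)+\theta x^\circ$, where $\theta=\delta_K/(2B)$.

---

Our main result is proved in Appendix B.

**Theorem 2** *Under Assumptions 1 and 2, with probability at least $1-1/B$, Algorithm 3 returns a point with $f(\hat x)-f_*\le\epsilon$ after*

$$\tilde{\mathcal O}\big((\mathcal I/\epsilon)^{1/3}\big)\ \text{products with }A\text{ or }A^T,$$

*$\tilde{\mathcal O}((\mathcal I/\epsilon)^{1/2})$ proximal steps, and $\tilde{\mathcal O}((m+n)(\mathcal I/\epsilon)^{5/6})$ other operations.*

**Remark 1** In [1, Theorem 2], each of these three costs is proportional to $1/\epsilon$, so all three exponents improve. In terms of the quantities used there, the right side of (2) is at most $R^2\|A\|_{1\to2}^2\max_i(y_i^*)^2/c_i$. Unlike $\|A\|_{1\to2}$, it does not change when the rows of $A$ are rescaled. No bound on the curvature away from $x_*$ is assumed.

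**Remark 2** Theorem 2 concerns the entropy setup, which is the one adopted for imaging and network estimation in [1], whereas the theorem there allows any setup. The algorithm also stores past products, and we have not optimized its logarithmic factors. Our optimality claim concerns the number of products. It does not extend to running time when single entries of $A$ can be sampled.

### 3.2 A Matching Lower Bound

The next result allows unlimited computation and adaptive products with arbitrary vectors. It is proved in Appendix C.

**Theorem 3** *There is an absolute constant $c_0>0$ with the following property. For every $T\ge1$ there is a distribution on instances of (1) with $h=0$, $m,n=\mathcal O(T)$, $C=R=1$ and $\mathcal I=4$, on which any randomized algorithm that knows $c$ and $s$ and makes at most $T$ products returns a point $x$ with*

$$f(x)-f_*>\frac{c_0}{T^3\log(T+1)}$$

*with probability at least $6/7$.*

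At this accuracy the instances satisfy Assumption 2 with $x^\circ=\mathbf 1/n$ and $B$ polynomial in $T$. Multiplying $f$ by a constant produces any value of $\mathcal I$. Hence the worst-case number of products is $(\mathcal I/\epsilon)^{1/3}$, up to logarithmic factors.

## 4 Applications

We evaluate the bound for the models considered in [1], in the original units. Suppose that $s>0$, and rescale the columns so that $s=\mathbf 1$. Suppose also that $h$ is finite, nonnegative and positively homogeneous, as are the $\ell_1$ norm, total variation and the nuclear norm. Differentiating $t\mapsto f(tx_*)$ at $t=1$ gives $\|x_*\|_1+h(x_*)=C$; see [1, Proposition 1]. So we can take $R=C$.

### 4.1 Poisson Imaging

Remark 7 of [1] treats columns of Euclidean norm $\mathcal O(m^{-1/2})$ and fitted intensities close to the counts. It obtains the error $\mathcal O(C\log n/T)$. If the counts are of order $C/m$, the right side of (2) is $\mathcal O(C)$ in this regime. Theorem 2 then gives the error $\tilde{\mathcal O}(C/T^3)$. The same bound holds with a total variation penalty, provided the fitted intensities remain comparable to the counts.

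### 4.2 Network Estimation and Recommendation Systems

In Hawkes models the matrix is built from event times and has little regularity. The following bound needs none.

**Corollary 1** *Let $\eta=\max_jh(e_j)$, and suppose that $c_i\ge1$ for all $i$. Then Theorem 2 holds with $\mathcal I=(1+\eta)^2C^2$, $x^\circ=(C/n)\mathbf 1$, and $B$ polynomial in $n$, $C$, $1+\eta$ and $C/\epsilon$. In particular, its bounds do not depend on the entries of $A$.*

*Proof* Optimality of $x_*$ in the direction $e_j$ and subadditivity of $h$ give $\sum_iy_i^*a_{ij}\le1+\eta$. Hence $\mathcal I_j(y^*)\le(1+\eta)^2$. Also $a_i^Tx_*\le n\,a_i^Tx^\circ$, which implies $f(x^\circ)-f_*\le C(\eta+\log n)$. □

## 5 Conclusion

Penalized point process likelihoods can be minimized at the rate $1/T^3$ in the number of products, for any convex penalty, and this rate is optimal up to logarithms. The absence of a Lipschitz gradient costs only logarithmic factors. Randomness is used only to estimate norms in Algorithm 2, so the method is deterministic if products with the entrywise square of $A$ are available. We do not know whether the constant $\mathcal I$ can be attained deterministically with products by $A$ and $A^T$ alone.

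## A Convergence Analysis of Lazy Mirror Prox

We need a variant of the Rademacher–Menshov inequality. For a real sequence $(a_t)_{t\le N'}$, let $\operatorname{var}(a)$ be the largest value of $\sum_l(a_{t_l}-a_{t_l'})^2$ over families of disjoint integer intervals $(t_l',t_l]\subset(0,N']$.

**Lemma 1** *If $N'\le2^{\kappa-1}$, then*

$$\operatorname{var}(a)\le2\kappa\sum_{t=1}^{N'}\sum_{k=0}^{\kappa-1}2^{-k}(a_t-a_{t-2^k})^2 .$$

*Proof* Fix an integer $o$. Call $(t-2^k,t]$ dyadic if $0\le k<\kappa$ and $t\equiv o\pmod{2^k}$. Every integer interval in $(0,N']$ is a disjoint union of at most $2\kappa$ dyadic intervals, at most two of each length. Disjoint intervals use different dyadic intervals. By Cauchy–Schwarz,

$$\operatorname{var}(a)\le2\kappa\sum_k\ \sum_{1\le t\le N',\ t\equiv o\ (\mathrm{mod}\ 2^k)}(a_t-a_{t-2^k})^2 .$$

Average this inequality over $o\in\{1,\dots,2^{\kappa-1}\}$. □

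We now prove Theorem 1. The total number $N'$ of steps is at most $2N\le2^{\kappa-1}$. Define

$$D_t=\sum\nolimits_k\beta_kV(\zeta^t,z^{t-2^k})+\tfrac12V(\hat z^t,\zeta^t)+\tfrac12V(z^t,\hat z^t),\qquad D=\sum\nolimits_{t=1}^{N'}D_t .$$

**The basic inequality.** A point $z^+=\operatorname{Prox}_\zeta(\xi)$ satisfies the three-point inequality

$$\langle\xi,z^+-z\rangle+\gamma\Pi(z^+)-\gamma\Pi(z)\le V(z,\zeta)-V(z,z^+)-V(z^+,\zeta)\quad(z\in\operatorname{dom}\Pi);$$

see [1, Lemma 2]. In an ordinary step, apply it to $\hat z^t$ with comparison point $z^t$, and to $z^t$ with comparison point $z$. Add the results. Since $\|P_bM\|_{1\to2}\le\mathcal L$, (7) bounds the cross term:

$$\gamma\langle\tilde F_b(\hat z^t)-\tilde F_b(\zeta^t),\hat z^t-z^t\rangle\le\gamma\mathcal L\,[V(\hat z^t,\zeta^t)+V(z^t,\hat z^t)].$$

The definition of $\zeta^t$ gives the identity

$$V(z,\zeta^t)=\sum\nolimits_k\beta_kV(z,z^{t-2^k})-\sum\nolimits_k\beta_kV(\zeta^t,z^{t-2^k}).$$

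As $\gamma\mathcal L\le1/2$, we obtain

$$\gamma\big[\langle\tilde F_b(\hat z^t),\hat z^t-z\rangle+\Pi(\hat z^t)-\Pi(z)\big]\le\sum\nolimits_k\beta_kV(z,z^{t-2^k})-V(z,z^t)-D_t.\tag{9}$$

In a corrective step, the three-point inequality without $\Pi$ bounds $\langle\xi_b,\bar z_{b+1}-z\rangle$ by the same right side. Over all steps, these right sides sum to at most

$$\sum\nolimits_k\beta_k2^k\,V(z,z^0)-D\le\kappa V(z,z^0)-D .$$

Next, $F_M\hat z^t-\tilde F_b(\hat z^t)=F_{(I-P_b)M}(\hat z^t-\bar z_b)$. By skew-symmetry this vector is orthogonal to $\hat z^t-\bar z_b$. Therefore

$$\gamma\sum_{t\in\mathcal T_b}\langle F_M\hat z^t-\tilde F_b(\hat z^t),\hat z^t-z\rangle=\langle\xi_b,\bar z_b-z\rangle=\langle\xi_b,\bar z_{b+1}-z\rangle+E_b,$$

where $E_b=\langle\xi_b,\bar z_b-\bar z_{b+1}\rangle$. We also have

$$\langle F_M\hat z^t,\hat z^t-z\rangle+\Pi(\hat z^t)-\Pi(z)=\psi(\hat x^t,w)-\psi(x,\hat w^t).$$

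Summing over all steps and using convexity gives

$$\gamma N\,[\psi(x_N,w)-\psi(x,w_N)]+D\le\kappa V(z,z^0)+\sum\nolimits_bE_b.\tag{10}$$

**Variation of the trajectory.** Let $Q$ be the sum of $\operatorname{var}$ over the $n+m$ coordinate sequences of $(\sqrt{\hat x^t},\hat w^t/\sqrt2)$. By the triangle inequality and (7),

$$\operatorname{dist}(\hat z^t,\hat z^{t-2^k})^2\le3\big[V(\hat z^t,\zeta^t)+V(\zeta^t,z^{t-2^k})+V(z^{t-2^k},\hat z^{t-2^k})\big].$$

Multiply by $2^{-k}\le2\beta_k$ and sum over $t$ and $k$. The total is at most $12D$, so Lemma 1 yields

$$Q\le24\kappa D.\tag{11}$$

Let $r_b$ be the largest value of $\operatorname{dist}(\hat z^t,\bar z_b)$ over the steps of block $b$, including its corrective step. Let $\nu_j=\max_{0\le t\le N'}\hat x_j^t$. The blocks occupy disjoint time intervals, and $\sqrt{\nu_j}\le n^{-1/2}+\operatorname{var}(\sqrt{\hat x_j})^{1/2}$. Hence

$$\sum\nolimits_br_b^2\le Q,\qquad\sum\nolimits_j\nu_j\le2(1+Q).\tag{12}$$

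**The errors $E_b$.** Put $G_b=(P_{b+1}-P_b)M$ and $\sigma_b=\|G_b\operatorname{diag}(\sqrt\nu)\|_F$. The projectors $P_{b+1}-P_b$ are mutually orthogonal, so

$$\sum\nolimits_b\sigma_b^2\le\|M\operatorname{diag}(\sqrt\nu)\|_F^2\le2\mathcal L^2(1+Q).\tag{13}$$

The $w$-parts of $\Delta_b$ and of $\bar z_b-\bar z_{b+1}$ lie in $U_{b+1}$. For $v\in U_{b+1}$ we have $v^T(I-P_b)M=v^TG_b$. It follows that

$$E_b=\gamma\langle F_{G_b}\Delta_b,\bar z_b-\bar z_{b+1}\rangle=\gamma\sum_{t\in\mathcal T_b}\langle F_{G_b}(\hat z^t-\bar z_b),\bar z_b-\bar z_{b+1}\rangle.\tag{14}$$

Define $|z|_\nu^2=\sum_jx_j^2/\nu_j+\|w\|_2^2$. Then $|\langle F_{G_b}z,z'\rangle|\le\sigma_b|z|_\nu|z'|_\nu$. Any two points $z,z'$ of the sequence $(\hat z^t)$ satisfy $|x_j-x_j'|\le2\sqrt{\nu_j}\,|\sqrt{x_j}-\sqrt{x_j'}|$, and hence $|z-z'|_\nu\le2\operatorname{dist}(z,z')$.

Thus term $t$ of the sum in (14) is at most $4\sigma_br_b\operatorname{dist}(\hat z^t,\bar z_b)$. By the stopping rule, all terms except the last sum to at most $4\sigma_br_b$. The last term is at most $4\mathcal Lr_b^2$, by (7) and $\|G_b\|_{1\to2}\le\mathcal L$. Using (11)–(13) and the value of $\gamma$,

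$$\sum\nolimits_bE_b\le4\gamma\mathcal L\big(\sqrt{2Q(1+Q)}+Q\big)\le\gamma\mathcal L(10Q+3)\le D/2+1 .$$

**Conclusion of the proof.** Inequality (10) becomes

$$\gamma N\,[\psi(x_N,w)-\psi(x,w_N)]+D/2\le\kappa V(z,z^0)+1,$$

which proves (8). At $z=z^\sharp$ the bracket is nonnegative, so (11) gives $Q\le48\kappa^2(V(z^\sharp,z^0)+1)$.

Every block except possibly the last has $|\mathcal T_b|\,r_b\ge1$. By Hölder's inequality and (12), the number of blocks is at most

$$1+\sum\nolimits_b(|\mathcal T_b|\,r_b)^{2/3}\le1+N^{2/3}Q^{1/3}.$$

Each block uses four products, which gives the bound $T$. Finally, we maintain an orthonormal basis of $U_b$ and its image under $M^T$ by Gram–Schmidt. Since $\dim U_b\le2b$, each step costs $\mathcal O((m+n)(T+\kappa))$ other operations. □

## B Analysis of the Adaptive Caps

For caps $d$ and a point $x$, write $\rho_i=d_i/y_i^*$ and $v_i=a_i^Tx/a_i^Tx_*$. We measure the deficit of the caps by

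$$\Psi(d)=\sum\nolimits_ic_i\big(\log(1/\rho_i)\big)_+,\qquad\pi_i=c_i(1-\rho_i)_+,\qquad\mu=\sum\nolimits_i\pi_i .$$

Assumption 2 gives $\mathcal I\le B$ and $a_{ij}/a_i^Tx_*\le\sqrt{\mathcal I/c_i}\le B$. So the initial caps satisfy $\rho_i=a_i^Tx_*/a_i^T\mathbf 1\ge B^{-2}$. Caps never decrease, so this bound holds throughout. For $0<\rho\le1$ we have $1-\rho\le\log(1/\rho)\le(1-\rho)(1+\log(1/\rho))$. Consequently

$$\mu\le\Psi(d)\le\Lambda\mu\le\Lambda.\tag{15}$$

**Lemma 2** *Suppose $f_d(x)\le f_d(x_*)+\tau$, and let $O=\{i:\rho_i\ge2,\ v_i\le1/2\}$. Then*

$$\sum\nolimits_i\pi_iv_i+\tfrac16c(O)\le\mu+\tau .$$

*Proof* Optimality of $x_*$ in (1) gives $H(x)-H(x_*)\ge\sum_ic_i(v_i-1)$. Let $\ell_\rho(v)=\max_{0<t\le\rho}(\log t+1-tv)$. Substituting $y_i=t\,y_i^*$ in (3), we get $\sum_ic_ig_i\le\tau$, where

$$g_i=v_i-1+\ell_{\rho_i}(v_i)-\ell_{\rho_i}(1).$$

The maximum defining $\ell_\rho(1)$ is attained at $t=\min\{\rho,1\}$. Using this $t$ in $\ell_\rho(v)$ shows that $g_i\ge(1-\rho_i)_+(v_i-1)$. For $i\in O$ we have $\pi_i=0$, and the choice $t=2$ gives $g_i\ge\log2-v_i\ge1/6$. Sum these bounds with weights $c_i$. □

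**Lemma 3** *Suppose $y_i\le2y_i^*$ outside a set $O$, and let $\tilde y=\operatorname{Trim}(y,\lambda)$ be computed with correct estimates. Let $S=\{i:\tilde y_i<\min\{y_i,y_i^*\}\}$. Then*

$$c(S)\le2\Lambda\lambda\mathcal I,\qquad\max_j\mathcal I_j(\tilde y)\le16\,\mathcal I+4c(O)/\lambda .$$

*Proof* There are at most $1+\log_2n\le\Lambda$ rounds. In each round, (2) gives $\sum_ic_iq_i^2/(a_i^Tx_*)^2\le2\lambda\mathcal I$. A row in $S$ has $q_i>a_i^Tx_*$ in some round. Markov's inequality gives the first claim.

After step 1 of a round, consider the average of $\mathcal I_j(\tilde y)$ over $j\in\mathcal J$. The rows outside $O$ contribute at most $4\mathcal I$. A row $i\in O$ contributes at most $\tilde y_i^2q_i^2/(\lambda c_i)\le c_i/\lambda$. So the average is at most $4\mathcal I+c(O)/\lambda$.

The estimate of a removed index is at most twice the average estimate, and hence at most four times this bound. Every index is eventually removed, and later rounds only decrease $\tilde y$. This proves the second claim. □

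We now prove Theorem 2. Since $\epsilon\ge1/B$, we have $K=\mathcal O(\Lambda^2)$. The algorithm forms $\mathcal O(B\Lambda^3)$ estimates, using fresh Gaussian vectors in each step of Algorithm 2. By a union bound, all estimates are correct with probability at least $1-1/B$. We work on this event.

**The invariant.** We show by induction that

$$\Psi(d^k)\le\delta_k,\qquad\max_j\mathcal I_j(d^k)\le\mathcal L_k^2.\tag{16}$$

For $k=1$ this follows from (15) and $\mathcal I_j(d^1)\le1$.

Assume (16) for some $k<K$. Proposition 1 shows that Lemma 2 applies to $d^k$ and $x^k$ with $\tau=\tau_k$. It gives $c(O)\le6(\mu+\tau_k)\le7\delta_k$. Since $y_i^k/y_i^*=\min\{\rho_i,1/v_i\}$, we have $y_i^k\le2y_i^*$ outside $O$. Lemma 3 with $\lambda=\delta_k/(12\Lambda^2\mathcal I)$ then yields

$$c(S)\le\tau_k,\qquad\max_j\mathcal I_j(\tilde y^k)\le352\Lambda^2\mathcal I .$$

The second part of (16) for $k+1$ follows from $\mathcal I_j(d^{k+1})\le\mathcal I_j(d^k)+4\mathcal I_j(\tilde y^k)$.

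For the first part, Lemma 2 and Markov's inequality give $\sum_{i:v_i\le2}\pi_i\ge(\mu-\tau_k)/2$. Take a row $i\notin S$ with $\rho_i<1$ and $v_i\le2$. It satisfies $\tilde y_i^k/y_i^*\ge\min\{\rho_i,1/2\}$, so its new ratio is at least $\min\{2\rho_i,1\}$. Its term in $\Psi$ therefore drops by at least $c_i\min\{\log2,\log(1/\rho_i)\}\ge\pi_i/2$. No term of $\Psi$ increases. Using (15),

$$\Psi(d^{k+1})\le\Psi(d^k)-\frac12\Big(\frac{\mu-\tau_k}2-\tau_k\Big)\le\Big(1-\frac1{4\Lambda}\Big)\delta_k+\frac34\tau_k=\delta_{k+1}.$$

**The output.** Put $d=4d^K$ and $\delta=\delta_K$, so that $\epsilon/(200\Lambda)\le\delta\le\epsilon/(100\Lambda)$. Let $\rho$ and $v$ now refer to $d$ and $\hat x$.

Since $\varphi(t)\le\log(1/t)$ for $t\le1$, (4) gives $0\le f_*-f_d(x_*)\le\Psi(d)\le\delta$. Hence $f_d(x^\circ)-f_d(x_*)\le2B$. By convexity, $f_d(\hat x)\le f_d(x_*)+2\delta$, and Lemma 2 gives $c(O)\le18\delta$.

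The rows with $\rho_i<2$ have $d_i^K<y_i^*/2$, so their total weight is at most $\delta/\log2\le2\delta$. A row with $\rho_iv_i<1$ is either one of these or belongs to $O$. Also, every row satisfies $\rho_iv_i\ge B^{-2}\theta/B=\delta/(2B^4)$. Thus (4) gives

$$f(\hat x)-f_*\le2\delta+20\delta\log(2B^4/\delta)\le2\delta+80\Lambda\delta\le\epsilon .$$

Here we used $2B^4/\delta\le400\Lambda B^5$ and $B\ge10$.

**The cost.** There are $K=\mathcal O(\Lambda^2)$ calls to Solve, each with $\mathcal L^2/\tau=\mathcal O(\Lambda^6\mathcal I/\epsilon)$. Proposition 1 bounds their cost as claimed. The remaining steps use $\mathcal O(\Lambda^4)$ products and $\tilde{\mathcal O}(m+n)$ other operations. □

## C Proof of the Lower Bound

We first prove that a Gaussian linear system is hard to solve, and then embed it in (1). The use of the unexplored part of a Gaussian matrix follows Braverman, Hazan, Simchowitz and Woodworth [17].

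We rely on the following result [18,19]. There are absolute constants $0<b_1\le b_2$ such that a $k\times k$ matrix $G$ with independent standard Gaussian entries satisfies

$$b_1t\sqrt k\le\mathbb P(\sigma_{\min}(G)\le t)\le b_2t\sqrt k\tag{17}$$

for every $k$ and all sufficiently small $t>0$.

**Lemma 4** *Let $N=4(T+1)$, let $G$ be an $N\times N$ standard Gaussian matrix, and let $e$ be a fixed unit vector. Suppose an algorithm outputs $\xi$ after at most $T$ products with $G$ and at most $T+1$ with $G^T$. Then, for an absolute constant $a\in(0,1]$,*

$$\mathbb P\big(\|G\xi-e\|_2\le a/\sqrt N\big)\le1/8 .$$

*Proof* Fix the random seed of the algorithm, and append the query $G\xi$. Let $U$ and $W$ be the spans of the vectors multiplied by $G^T$ and by $G$, respectively. Each has dimension at most $N/4$. Gaussian conditioning, applied one query at a time, shows that given the transcript, $G$ is distributed as

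$$P_UG+P_{U^\perp}GP_W+P_{U^\perp}\Gamma P_{W^\perp}.$$

The first two terms are known, and $\Gamma$ is an independent standard Gaussian matrix.

Let $k=N/2$, and let $Y$ have $k$ orthonormal columns orthogonal to both $U$ and $GW$. Given the transcript, $Y^TG=Y^T\Gamma P_{W^\perp}$, and $Y^T\Gamma$ is independent of $(I-YY^T)G$. Condition also on this last matrix, and choose $Y'$ with $k$ orthonormal columns in its kernel. Factor $P_{W^\perp}Y'=Y''\Sigma$, where $Y''$ has $k$ orthonormal columns and $\|\Sigma\|_{2\to2}\le1$. Then

$$\sigma_{\min}(G)\le\sigma_{\min}(GY')=\sigma_{\min}(Y^T\Gamma Y''\Sigma)\le\sigma_{\min}(Y^T\Gamma Y'').$$

The matrix on the right is $k\times k$ standard Gaussian. By (17), for small $t$,

$$\mathbb P(\sigma_{\min}(G)\le t\mid\text{transcript})\ge b_1t\sqrt{N/2}.\tag{18}$$

Let $\mathcal S_r$ be the event that $\|G\xi-e\|_2\le a/\sqrt N$ and $\|\xi\|_2\le r$. It is determined by the transcript. Let $u$ be the left singular vector for $\sigma_{\min}(G)$. Up to sign, it is uniform on the sphere and independent of $\sigma_{\min}(G)$. In particular, $\mathbb P(|u^Te|\le\alpha/\sqrt N)\le\alpha$ for all $\alpha>0$.

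On $\mathcal S_r\cap\{\sigma_{\min}(G)\le t\}$ we have $|u^Te|\le a/\sqrt N+tr$. So (17) and (18) imply

$$b_1t\sqrt{N/2}\ \mathbb P(\mathcal S_r)\le b_2t\sqrt N\,(a+tr\sqrt N).$$

Divide by $t$, let $t\to0$, and then let $r\to\infty$. The claim follows with $a=b_1/(8\sqrt2\,b_2)$. □

We now prove Theorem 3. Take $N$ and $G$ as in Lemma 4, and set

$$e=\mathbf 1/\sqrt N,\qquad\alpha=\frac1{6\sqrt{\log N}},\qquad\beta=\frac{\alpha}{16N}.$$

For $x=(x^+,x^-,x_0)\in\mathbb R_+^{2N+1}$, define $u=Ax\in\mathbb R^{N+2}$ by

$$u_i=\mathbf 1^Tx+\alpha\,(G(x^+-x^-))_i-\beta x_0\quad(i\le N),\qquad u_{N+1}=\mathbf 1^Tx,\qquad u_{N+2}=2x_0 .$$

Set $c_i=1/(3N)$ for $i\le N$, $c_{N+1}=c_{N+2}=1/3$, and $s=A^Tc$. Then $f(x)=1+\sum_ic_i\varphi(u_i)$.

Let $\mathcal E$ be the event that $\max_{i,j}\alpha|G_{ij}|\le1/2$ and $\|G^{-1}e\|_2\le16$. The first condition fails with probability at most $2N^{-5/2}\le1/16$. By rotation invariance, $1/\|G^{-1}e\|_2$ is distributed as the distance from one row of $G$ to the span of the others, that is, as the absolute value of a standard Gaussian. So the second condition also fails with probability at most $1/16$. Our distribution is that of the instance conditioned on $\mathcal E$.

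On $\mathcal E$, all entries of $A$ lie in $[0,2]$, and those of the first $N$ rows are at most $3/2$. The vector $\xi_*=\frac{\beta}{2\alpha}G^{-1}\mathbf 1$ has $\|\xi_*\|_1\le1/2$. Hence there is $x_*\ge0$ with $x_0=1/2$, $x^+-x^-=\xi_*$ and $\mathbf 1^Tx_*=1$. It satisfies $Ax_*=\mathbf 1$. So $f_*=1$, and (2) holds with $R=1$ and $\mathcal I=4$.

Suppose that $f(x)-f_*\le\epsilon:=a^2\beta^2/(576N)$. Then $\varphi(u_{N+1})$ and $\varphi(u_{N+2})$ are at most $3\epsilon$, so both arguments lie in $[1/2,3/2]$. Thus $x_0\ge1/4$ and all $u_i\le3$. On $(0,3]$ we have $\varphi(u)\ge(u-1)^2/6$, and therefore

$$\sum\nolimits_{i\le N}(u_i-u_{N+1})^2\le36N\epsilon .$$

It follows that $\xi=\alpha(x^+-x^-)/(\beta x_0\sqrt N)$ satisfies

$$\|G\xi-e\|_2\le24\sqrt\epsilon/\beta=a/\sqrt N .$$

Each product with $A$ or $A^T$ is simulated by one product with $G$ or $G^T$, and $s$ needs one more product with $G^T$. Extend the simulated algorithm arbitrarily, within its budget, to transcripts on which it is undefined. By Lemma 4, the probability of reaching accuracy $\epsilon$, conditioned on $\mathcal E$, is at most $(1/8)/(7/8)=1/7$. Since $\epsilon$ is of order $1/(T^3\log(T+1))$, the theorem follows. □
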